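# Paying for "Arms": Experimentation and Search when New Suppliers Name Their Entry Fees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer experiments with suppliers and searches for new ones, as in Fershtman and Pavan (2025), but does not set the terms of trade. Each supplier she finds names a one-time fee and, if admitted, supplies at cost. Information is symmetric and flow payoffs are bounded. Because fees depend on the states of all incumbents, the cost of search violates the independence on which index theorems rest. We show that, for every search technology, there is nevertheless an equilibrium in which the buyer follows an index policy. Suppliers keep their Gittins indexes. The search index is the efficient one with a single change: the highest effective value in each batch of discoveries is replaced by the second highest. Under a moment condition on the number of undiscovered suppliers, all pure-strategy subgame perfect equilibria share these payoffs and, up to ties, this index rule. The condition holds for every prior in Fershtman and Pavan's procurement model. In the index equilibrium every search comes weakly too late, and a subsidy that depends only on the record of past searches restores efficiency.

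Keywords: Search, experimentation, endogenous consideration sets, index policies, hold-up, price competition, procurement.

## 1 Introduction

Models of experimentation with an endogenous consideration set (CS) let the decision-maker acquire what she finds on her own terms. In Fershtman and Pavan (2025), henceforth FP, a new arm joins the CS for free or, in the application to procurement, under a mechanism that the buyer fixed before searching. A supplier that has just been found, however, knows that the cost of finding it is sunk.

This paper asks what becomes of the search index when the arms name their price. We keep FP's technologies for experimentation and search. After each search, the newly discovered firms simultaneously quote fees for joining the CS, and the buyer admits any subset of them. As in FP's mechanism, an admitted firm receives a lump sum and is then reimbursed its cost whenever it is used. Here costs are observed and the firm chooses the lump sum.

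There is good reason to expect the index structure to collapse. FP's theorem requires the cost of search to be unrelated to the performance of the incumbents. But a newcomer can charge more when the incumbents have disappointed. Its fee depends on all of them, and on the fees that later entrants will charge with and without it.

Our main result is that the structure survives, for every search technology. Associate with each firm an *effective value*, the lowest level its index reaches over a geometrically distributed number of uses. The efficient search index is the reservation value of a stopping problem in which each search yields the highest effective value in its batch. The equilibrium search index is the reservation value of the same problem with the *second-highest* effective value. The buyer compares this number with the firms' Gittins indexes. She admits every firm she finds and experiments efficiently among them, but she searches as though the best firm in each batch were going to be withheld.

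We then establish three further results.

First, the prediction is unique in pure strategies when the market is exhaustible, in the sense that the number of undiscovered firms eventually has a finite exponential moment of a specified order. No Markov restriction is needed. Without the condition, uniqueness can fail.

Second, every search takes place weakly later than it should, and a simple instrument removes the distortion. A subsidy per search, conditioned only on what past searches have found, restores the first best. The regulator does not need to observe the fees or the incumbents' performance.

Third, indexability depends on how surplus is divided. It also holds under proportional sharing and under the Shapley value. Among continuous monotone rules for sharing a single entrant's contribution, only the proportional ones preserve it in all environments.

In FP's procurement model with observed costs, the market is exhaustible under every prior on the number of firms. As fruitless campaigns accumulate, the equilibrium search index is of the order of the square of the efficient one, provided the prior allows for zero, one or two remaining firms. A buyer whose incumbent is barely profitable therefore gives up after about half the efficient number of campaigns.

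**Outline.** Section 2 describes the game and Section 3 solves it. Section 4 examines other sharing rules and contracts. Section 5 treats procurement and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The planner's problem is that of FP, a branching bandit in the sense of Weiss (1988). The closest equilibrium analysis is by Bergemann and Välimäki (1996, 2006). There a fixed set of sellers compete in spot prices, earn their marginal contributions to welfare, and induce efficient experimentation. Here the buyer's actions determine the set of sellers, fees weakly exceed contributions to welfare, and the outcome is generally inefficient. The equilibrium therefore cannot be read off the planner's solution.

Our tools have several sources. The retirement problem and the product formula for values are due to Whittle (1980), and the running minimum of the index is central to Weber (1992). Effective values appear in Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). Greminger (2022) and Zhang (2026) extend them to product discovery and to trees. Our formula for the *planner's* index is a discounted version of such recursions. Babaioff, Nisan and Paes Leme (2014, Theorem 9) show that sellers facing a buyer with a monotone submodular valuation earn their marginal values in every pure equilibrium of a static pricing game. Our uniqueness proof rests on a quantitative version of their theorem, in which the valuation is perturbed in a way that may depend on the prices.

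That a buyer who meets sellers one at a time gains nothing from search is Diamond's (1971) paradox, and Burdett and Judd (1983) show the importance of simultaneous quotes. Szech (2011) and Lauermann and Wolinsky (2017, 2025) study a single round of bidder solicitation. Crémer, Spiegel and Zheng (2007) and Lee and Li (2023) study sequential solicitation with commitment and without experimentation. In Chawla et al. (2026), a monopolist prices access to a fixed set of boxes in advance. To our knowledge, what is new here is an index theorem for a game in which the price of new arms responds to the state of the old ones, together with the uniqueness and subsidy results.

## 2 Model

Time is discrete and the discount factor is $\delta\in(0,1)$. In each period the buyer uses one firm in her CS, searches, or takes an outside option worth zero. All payoffs, including fees, are multiplied by $1-\delta$.

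**Firms.** A firm has a state $x$, which in FP consists of its category and signal history. Using the firm yields expected surplus $r(x)$, the buyer's benefit minus the firm's cost, and moves its state to $x'$ according to a Markov kernel. The states of unused firms do not change. We write $S$ for the CS together with its members' states. The initial CS is finite and possibly empty.

**Search.** The state $\omega$ of the search technology is the record of past search outcomes. A search takes one period, has expected cost $k(\omega)$, and produces a new state $\omega'$ and a finite, possibly empty, batch $B$ of firms with their initial states. The law of $(B,\omega')$ depends only on $\omega$. Draws are independent given the current states.

State spaces are standard Borel, and all functions and strategies are measurable. We assume $|r|,|k|\le K$ for some constant $K$. The cost $k$ may be negative, which accommodates subsidies.

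**Fees.** At the start of the period after a search, the firms $j\in B$ simultaneously name fees $p_j\ge0$. The buyer admits a subset $A\subseteq B$, pays $p(A)\equiv\sum_{j\in A}p_j$, and then takes that period's action. Rejected firms leave for good. Firms in the CS are reimbursed their cost whenever they are used. A firm's payoff is thus its fee if it is admitted, and zero otherwise. The buyer receives the surplus from the firms she uses, net of fees and search costs.

**Equilibrium.** All states and actions are public, and nobody has private information about quality. We study subgame perfect equilibria in pure strategies. The benchmark is a planner who maximizes total surplus.

## 3 Equilibrium and key implications

### 3.1 Equilibrium

Every index below comes from one stopping problem. Let $z$ be a Markov chain with a bounded flow payoff $a(z)$. Each transition to a state $z'$ also produces a bounded prize $P\ge0$, with the law of $(P,z')$ depending only on $z$. An agent may at any time retire on the best prize found so far. Writing $\vee$ for the maximum, her value when she holds a prize $v\ge0$ satisfies

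$$R(v|z)=\max\{v,G(v|z)\},\qquad G(v|z)\equiv(1-\delta)a(z)+\delta\,\mathbb E\big[R(v\vee P|z')\,\big|\,z\big].\tag{1}$$

The *index* of $z$ is $\mathcal I(z)\equiv\min\{v\ge0:G(v|z)\le v\}$.

**Lemma 1 (Effective values).** *Equation (1) has a unique solution with $R(v|z)-v$ bounded. Moreover:*

1. *$G(v|z)<v=R(v|z)$ for $v>\mathcal I(z)$. If $\mathcal I(z)>0$, then $G(v|z)=R(v|z)$ for $v\le\mathcal I(z)$.*

2. *$R(v|z)=\mathbb E[v\vee Y]$ for a random variable $Y\in[0,\mathcal I(z)]$, the effective value of $z$, with $\Pr(Y=\mathcal I(z))\ge1-\delta$. Its distribution function is the unique bounded solution of*
$$\Phi(v|z)=\begin{cases}1&\text{if }v\ge\mathcal I(z),\\ \delta\,\mathbb E\big[\mathbf 1\{P\le v\}\,\Phi(v|z')\,\big|\,z\big]&\text{if }0\le v<\mathcal I(z).\end{cases}\tag{2}$$

3. *Raising the prizes weakly raises $R$ and $\mathcal I$ and weakly lowers $\Phi$.*

Apply the lemma first to a firm, with $a=r$ and $P=0$. The resulting index $\mathcal I^P(x)$ is the positive part of the Gittins index (Whittle, 1980). By (2), the firm's effective value has distribution function $\varphi(v|x)=\mathbb E[\delta^{\kappa(v)}|x]$, where $\kappa(v)$ is the number of uses until the index is first weakly below $v$.

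Give the firms independent effective values $Y_j$, each drawn according to the firm's current state. These variables are only an accounting device, and no player observes them. For a batch $B$, let $Y_{(1)}$ and $Y_{(2)}$ be the highest and second-highest effective values, with $Y_{(i)}=0$ if $|B|<i$.

Next apply the lemma to search, with $a=-k$ and $P=Y_{(i)}$, for $i=1,2$. Denote the resulting objects by $R_i$, $G_i$, $\Phi_i$ and $\mathcal I_i^S$. With $Z_S\equiv\max_{j\in S}Y_j$ and $Z_\emptyset\equiv0$, define

$$V_i(S,\omega)\equiv\mathbb E\,R_i(Z_S|\omega)=\int_0^\infty\Big(1-\Phi_i(v|\omega)\prod_{j\in S}\varphi(v|x_j)\Big)dv.\tag{3}$$

**Definition 1 (Index policy).** *The policy $\chi_i$ assigns index $\mathcal I^P$ to each firm in the CS and index $\mathcal I_i^S$ to search. If all indexes are zero, it takes the outside option. Otherwise it selects an option with the highest index, and breaks ties in favor of search.*

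**Theorem 1 (Index equilibrium).** *For every search technology, the game has a subgame perfect equilibrium in pure Markov strategies with the following properties.*

1. *The buyer follows $\chi_2$, and her payoff at $(S,\omega)$ is $V_2(S,\omega)$.*

2. *After a search with outcome $(B,\omega')$, the whole batch is admitted, and firm $j\in B$ charges*
$$M_j\equiv V_2(S\cup B,\omega')-V_2(S\cup B\setminus\{j\},\omega').\tag{4}$$

*The planner's problem is solved by $\chi_1$ and has value $V_1$.*

The statement about the planner is FP's index theorem in our notation. The equilibrium differs from it only in the rank of the order statistic.

To see why, fix the effective values of all firms. Removing a newcomer changes their maximum only if that newcomer is the best of its batch, and then the runner-up takes its place. Summing (4) over the batch therefore gives

$$V_2(S\cup B,\omega')-\sum_{j\in B}M_j=\mathbb E\,R_2\big(Z_S\vee Y_{(2)}\,\big|\,\omega'\big).\tag{5}$$

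Equivalently, the total fee is

$$\sum_{j\in B}M_j=\int_0^\infty\Pr\big(Y_{(2)}\le v<Y_{(1)}\big)\,\Phi_2(v|\omega')\prod_{j\in S}\varphi(v|x_j)\,dv.\tag{6}$$

Every incumbent appears in (6). At each level $v$, however, the incumbents scale down the fees by the same factor by which they scale down the gross gain from the batch. They affect how much the buyer pays, but they drop out of the threshold at which she searches.

Uniqueness is not immediate. The left side of (5) is not monotone in the continuation value function, and it can magnify a change in that function. The usual contraction argument is therefore unavailable.

**Definition 2 (Exhaustible market).** *Let $N(\omega)$ be the number of firms that would be found by searching forever from $\omega$. The market is exhaustible if there is $m_0$ such that $\mathbb E[7^{N(\omega)}|\omega]<\infty$ at every state $\omega$ reached after at least $m_0$ searches.*

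The constant 7 comes from the proof, and we do not claim that it is sharp.

**Theorem 2 (Uniqueness).** *Suppose the market is exhaustible. In every pure-strategy subgame perfect equilibrium, after every history:*

1. *the buyer's payoff when she chooses her action at $(S,\omega)$ is $V_2(S,\omega)$, and each newly found firm earns $M_j$;*

2. *whenever some index is positive, she selects an option with the highest index, with search evaluated by $\mathcal I_2^S$.*

Some condition of this kind is needed.

**Example.** Search is free and always brings one firm, which yields surplus 1 on its first use and 0 afterwards. With $h$ unused firms in the CS,
$$V_2=1-\delta^h,\qquad V_1=1-\delta^h+\delta^h\frac{\delta}{1+\delta}.$$
Consider the following profile. Firms ask for zero, and the buyer follows $\chi_1$ and admits exactly those that ask for zero. If she ever pays a positive fee, play switches to the equilibrium of Theorem 1. Rejecting a positive fee gives her $V_1$, while paying it gives less than $1-\delta^{h+1}$. The profile is therefore an equilibrium when $\delta+\delta^2\ge1$. With an endless supply of firms, the buyer can sustain a reputation for refusing to pay.

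### 3.2 Implications for search and welfare

**Proposition 1 (Entrenchment).** *The equilibrium of Theorem 1 has the following properties.*

1. ***Late search:*** *$\mathcal I_2^S\le\mathcal I_1^S$. Fix the outcomes of successive searches and each firm's sequence of states. If the buyer conducts an $m$-th search, so does the planner. The buyer conducts it weakly later, having used every firm weakly more often.*

2. ***Diamond paradox:*** *If $k\ge0$ and no batch contains more than one firm, the buyer never searches.*

3. ***Excess rents:*** *Each fee $M_j$ is at least the firm's contribution to the planner's value, $V_1(S\cup B,\omega')-V_1(S\cup B\setminus\{j\},\omega')$.*

Part (2) holds however many incumbents there are and however cheap search is. Only competition within a batch gives the buyer a reason to search. Part (3) reflects the fact that further search is a weaker substitute for a given firm when the buyer must pay for what she finds.

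A regulator could remove the distortion by reimbursing the buyer for the entrants' rents. By (6), computing them requires the state of every incumbent. The index structure makes this unnecessary.

**Theorem 3 (Corrective subsidy).** *For every search technology there is a bounded subsidy $s(\omega)\ge0$ such that, when the search cost is $k-s$, the equilibrium search index equals the unsubsidized planner's index $\mathcal I_1^S$ at every $\omega$. The equilibrium of Theorem 1 is then efficient for every initial CS. If $\mathcal I_1^S$ never rises after a search, one can take*

$$s(\omega)=\frac{\delta}{1-\delta}\,\mathbb E\Big[\big(Y_{(1)}-\max\{Y_{(2)},\mathcal I_1^S(\omega)\}\big)^+\,\Big|\,\omega\Big].\tag{7}$$

The subsidy in (7) covers the expected fees of a hypothetical buyer whose only supplier yields the constant surplus $\mathcal I_1^S(\omega)$. Correcting the incentives of this one marginal buyer corrects them for every CS.

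## 4 Discussion

**Other ways of dividing surplus.** The index property requires only that the buyer's payoff net of fees take the form (5), with some prize in place of $Y_{(2)}$ (Lemma 2 in the Appendix). Suppose that all firms are admitted and that fees are set by a rule applied to the buyer's value function.

- If each entrant is paid a fraction $1-\beta$ of its marginal contribution, the prize is $Y_{(1)}$ with probability $\beta$ and $Y_{(2)}$ otherwise.
- If the buyer and the batch receive their Shapley values, the prize is the highest effective value among the entrants who precede the buyer in a uniformly random order.

In each case the value function built from that prize solves the buyer's problem, and the corresponding index policy is optimal.

Nonlinear rules behave differently. Suppose the buyer keeps $g(M)$ of a lone entrant's marginal contribution $M$, where $g$ is continuous and nondecreasing and $0\le g(M)\le M$. Consider technologies that offer one productive search, at a cost of either sign, which brings one firm with constant surplus. Say that $g$ *preserves indexability* if each such technology can be given a search index for which the index policy, with ties broken in any way, is optimal for every initial CS.

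**Proposition 2 (Linearity is necessary).** *For any fixed $\delta$, the rule $g$ preserves indexability if and only if $g(M)=\beta M$ for some $\beta\in[0,1]$.*

In particular, a cap $\bar p>0$ on fees, which gives $g(M)=(M-\bar p)^+$, does not preserve indexability.

**Richer contracts.** In the equilibrium of Theorem 1, no firm gains from offering a different contract if other firms do not observe its terms. Whatever firm $j$ offers, its joint payoff with the buyer is what she would obtain from the same behavior if $j$ joined for free. This is at most $V_2(S\cup B,\omega')-\sum_{i\ne j}M_i$. By rejecting $j$, she secures $V_2(S\cup B\setminus\{j\},\omega')-\sum_{i\ne j}M_i$. Hence $j$ earns at most $M_j$.

Publicly observed contracts could be distorted to extract rents from later entrants, as in Aghion and Bolton (1987). Our results do not cover that case. Nor do they cover spot pricing or privately known costs.

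## 5 Application: Solicitation in Procurement

### 5.1 Environment

Consider the procurement model of FP's Section 5, with each firm's cost observed when it is found. The market contains an unknown number of firms, with prior probability function $f$. Each search finds each undiscovered firm independently with probability $\rho\in(0,1)$ and has no direct cost.

Firms' costs and qualities are i.i.d., so their effective values at discovery are i.i.d. as well. Let $\psi(v)\equiv\Pr(Y_j>v)$ and assume $\psi(0)>0$. The signal structure plays no further role.

After $m$ searches that found $n$ firms, the number $L$ of undiscovered firms satisfies

$$\Pr(L=l\,|\,m,n)\propto f(l+n)\binom{l+n}{n}(1-\rho)^{lm}.\tag{8}$$

We may therefore write the search indexes as $\mathcal I_i^S(m,n)$.

### 5.2 Equilibrium dynamics

**Proposition 3 (Procurement).**

1. *For every prior $f$, the market is exhaustible, so Theorem 2 applies.*

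2. *Fix $n$ with $f(n),f(n+1),f(n+2)>0$. There are constants $0<c\le C$ such that, for all $m\ge1$ and $i=1,2$,*
$$c\,(1-\rho)^{im}\le\mathcal I_i^S(m,n)\le C\,(1-\rho)^{im}.$$
*Consequently, if $m_i(v)\equiv\min\{m\ge1:\mathcal I_i^S(m,n)<v\}$, then $m_2(v)/m_1(v)\to1/2$ as $v\downarrow0$.*

3. *Let $f$ be Poisson with mean $\lambda$, and write $\mu_m(v)\equiv\lambda\rho(1-\rho)^m\psi(v)$. After $m$ searches, the indexes and the subsidy (7) are determined by*
$$\mathcal I_1^S=\frac{\delta}{1-\delta}\int_{\mathcal I_1^S}^\infty\big(1-e^{-\mu_m(v)}\big)dv,$$
$$\mathcal I_2^S=\frac{\delta}{1-\delta}\int_{\mathcal I_2^S}^\infty\big(1-(1+\mu_m(v))e^{-\mu_m(v)}\big)dv,$$
$$s=\frac{\delta}{1-\delta}\int_{\mathcal I_1^S}^\infty\mu_m(v)e^{-\mu_m(v)}dv.$$

Part (1) needs no assumption on the tail of the prior, because repeated search thins the tail of the posterior.

In Part (2), the planner searches in the hope of finding one more firm, whereas the buyer needs to find two at once. Suppose her best supplier is proven and yields a small surplus $v$, and further campaigns find nobody. Then she stops after about half as many campaigns as the planner.

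In Part (3), the subsidy depends only on the number of past campaigns, so it can be announced as a fixed schedule.

These distortions differ from those in FP's Proposition 4. There, a committed buyer facing privately known costs is too patient with low-cost incumbents and too impatient with high-cost ones. Here, by Proposition 1, every incumbent is allowed weakly more failures before the next solicitation than is efficient, whatever its cost.

## 6 Conclusions

When new suppliers name their entry fees under symmetric information, the cost of expanding the consideration set depends on everything the buyer has learned. An index equilibrium exists nonetheless, and its search index is obtained by replacing the best member of each batch with the runner-up. In an exhaustible market, this describes every pure-strategy equilibrium. Because the whole distortion lies in one index, it can be corrected without observing the incumbents. We leave open whether a comparable description exists when suppliers can commit only to spot prices.

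## A Proofs

We write $T+j$ for $T\cup\{j\}$ and $T-j$ for $T\setminus\{j\}$.

**Proof of Lemma 1.** The right side of (1) is a monotone $\delta$-contraction on the measurable functions with $R-v$ bounded. It preserves the class of functions that are convex, nondecreasing and 1-Lipschitz in $v$. There is thus a unique solution, and it lies in this class. It follows that $G(\cdot|z)$ is $\delta$-Lipschitz, so $G(v|z)-v$ is continuous and strictly decreasing to $-\infty$. This gives Part (1).

Let $\Phi$ be the right derivative of $R$ in $v$. It is nondecreasing, right-continuous, and takes values in $[0,1]$. The right derivative of $R(v\vee P|z')$ is $\mathbf 1\{P\le v\}\Phi(v|z')$. Part (1) and dominated convergence then yield (2). For each $v$, the right side of (2) is a contraction, so its bounded solution is unique.

By (2), $\Phi\le\delta$ below $\mathcal I(z)$ and $\Phi=1$ from $\mathcal I(z)$ on. Hence $\Phi$ is the distribution function of some $Y\in[0,\mathcal I(z)]$ with mass at least $1-\delta$ at $\mathcal I(z)$. The functions $\mathbb E[v\vee Y]$ and $R(v|z)$ have the same right derivative and agree for large $v$, so they coincide. This gives Part (2).

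For Part (3), higher prizes raise the operator in (1) on nondecreasing functions, and hence raise $R$, $G$ and $\mathcal I$. Higher prizes and higher indexes both lower the monotone operator in (2) on $[0,1]$-valued functions, and hence lower $\Phi$. ∎

If $a\le K$ and $P\le K$, iterating (1) from $R=v$ shows that $R(v|z)=v$ for $v\ge K$. All indexes and effective values in Section 3.1, and the functions $V_i$, therefore lie in $[0,K]$.

The next lemma adapts Whittle's (1980) verification argument to an arbitrary prize.

**Lemma 2.** *Let $R$ solve (1) for search, with $a=-k$ and a prize $P$ whose law depends only on the search outcome. Take $P$ independent of the incumbents' effective values. Let $V(S,\omega)=\mathbb E R(Z_S|\omega)$, and let $S'_j$ be the CS after firm $j$ is used. Define the values of the outside option, of firm $j\in S$, and of search by*
$$Q_0=\delta V(S,\omega),\qquad Q_j=(1-\delta)r(x_j)+\delta\,\mathbb E V(S'_j,\omega),$$
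$$Q_s=-(1-\delta)k(\omega)+\delta\,\mathbb E R(Z_S\vee P|\omega').$$
*Then $V(S,\omega)$ is the largest of these numbers. If some index is positive, the maximizers are exactly the options with the highest index. Otherwise the outside option is a maximizer.*

*Proof.* Give search an effective value $Y_s$, independent of those of the firms. By Lemma 1, $V=\mathbb E[Y_s\vee Z_S]$. For an option $o\in S\cup\{s\}$, let $R^o$, $G^o$ and $\mathcal I^o$ be its objects from (1) at its current state. Let $Z_{-o}$ be the largest effective value among the other options, or zero if there are none.

Conditioning on $Z_{-o}$ gives $V=\mathbb E R^o(Z_{-o})$. We also have $Q_o=\mathbb E G^o(Z_{-o})$. For search, this is the definition of $Q_s$. For a firm, it follows by applying the first identity at $S'_j$, since using $j$ leaves the law of $Z_{-j}$ unchanged. Thus
$$V-Q_o=\mathbb E\big[R^o(Z_{-o})-G^o(Z_{-o})\big]\ge0.$$
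If $\mathcal I^o$ is positive and highest, then $Z_{-o}\le\mathcal I^o$ and the difference is zero. If another option has a strictly higher index, then $Z_{-o}>\mathcal I^o$ with probability at least $1-\delta$, and the difference is positive. Finally, $V-Q_0=(1-\delta)V\ge0$, with equality if and only if all indexes are zero. □

**Proof of Theorem 1.** *Step 1: the fee stage.* Fix $S$ and $(B,\omega')$, and let $w(A)\equiv V_2(S\cup A,\omega')$ for $A\subseteq B$. Since $R_2$ is nondecreasing,
$$w(A)=\mathbb E\Big[R_2(Z_S|\omega')\vee\max_{j\in A}R_2(Y_j|\omega')\Big].$$
This is an average of nondecreasing submodular functions of $A$, so it is nondecreasing and submodular. In particular, $w(A+j)-w(A)\ge M_j\ge0$ whenever $j\notin A$.

At any fees $p$, let the buyer admit a maximizer of $w(A)-p(A)$ of largest cardinality, with remaining ties broken in a fixed order. Adding a firm that asks $M_j$ never lowers this objective. So she admits all of $B$ when $p=M$.

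Suppose $j$ alone asks $p_j>M_j$. Then $B$ is best among the sets containing $j$, and $B-j$ is strictly better than $B$, so $j$ is rejected. A fee below $M_j$ earns less than $M_j$. Hence no firm gains by deviating.

*Step 2: the buyer's net payoff.* For every realization of the effective values, with $Z_A=\max_{j\in A}Y_j$,
$$\sum_{j\in B}\big[R_2(Z_S\vee Z_B|\omega')-R_2(Z_S\vee Z_{B-j}|\omega')\big]=R_2(Z_S\vee Y_{(1)}|\omega')-R_2(Z_S\vee Y_{(2)}|\omega').$$
Indeed, if $Y_{(1)}=Y_{(2)}$, both sides vanish. Otherwise only the top firm's term can be nonzero, and for that firm $Z_{B-j}=Y_{(2)}$. Taking expectations gives (5). It also gives (6), because $\Phi_2$ is the right derivative of $R_2$, and it shows that total fees are at most $K$.

*Step 3: the buyer's incentives.* Given the firms' strategies, the buyer faces a discounted Markov decision problem with bounded rewards. By Step 1, (5), and Lemma 2 with $P=Y_{(2)}$, the bounded function $V_2$ solves its Bellman equation. The policy $\chi_2$ and the admission rule attain the maximum. They are therefore optimal after every history, and $V_2$ is her value. The admission rule is also optimal at off-path fees, since her continuation value is then still $w$.

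The planner pays no fees, and $V_1$ is nondecreasing in the CS. Moreover, $V_1(S\cup B,\omega')=\mathbb E R_1(Z_S\vee Y_{(1)}|\omega')$. Lemma 2 with $P=Y_{(1)}$ gives the last claim. ∎

The proof of Theorem 2 uses the following stability result. With $\varepsilon=0$, it reduces to the theorem of Babaioff, Nisan and Paes Leme (2014).

**Lemma 3.** *Let $w$ be nondecreasing and submodular on the subsets of $B$. Let $n=|B|$ and $M_j=w(B)-w(B-j)$. Suppose firms name fees $p\ge0$ and the buyer then chooses $A$ to maximize $\tilde w(A,p)-p(A)$, where $|\tilde w(A,p)-w(A)|\le\varepsilon$ for all $A$ and $p$. In every pure-strategy subgame perfect equilibrium, the firms' payoffs $\pi_j$ and the buyer's payoff $b$ satisfy*
$$-2\varepsilon\le\pi_j-M_j\le(4n-2)\varepsilon,\qquad\Big|b-w(B)+\sum_{j}M_j\Big|\le7^n\varepsilon.$$

*Proof.* Let $p$ and $A$ be the equilibrium fees and admitted set. Put $u(T)=w(T)-p(T)$ and $u^*=\max_Tu(T)$. Call $T$ *good* if $u(T)\ge u^*-2\varepsilon$. The set $A$ is good. For each $j$, let
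$$u_j=\max_{T\not\ni j}u(T),\qquad\theta_j=\max_{T\not\ni j}\big[w(T+j)-p(T)\big]-u_j.$$
Neither number depends on $p_j$. Evaluating the second maximum at a set that attains $u_j$ shows, by submodularity, that $\theta_j\ge M_j$.

If $j$ asks less than $\theta_j-2\varepsilon$, some set containing $j$ beats every set without $j$ by more than $2\varepsilon$ under $w$, so $j$ is admitted. Since also $\pi_j\ge0$, equilibrium requires
$$\pi_j\ge\theta_j-2\varepsilon\ge M_j-2\varepsilon.\tag{9}$$

Let $T$ be good. Then $u_i-u(T)\le2\varepsilon$ for every $i$. The definition of $\theta_i$ and (9) give
$$w(T+i)-w(T)\le\theta_i+u_i-u(T)\le\pi_i+4\varepsilon\quad\text{for }i\notin T,\tag{10}$$
$$p_i\le\theta_i+u_i-u(T)\le\pi_i+4\varepsilon\quad\text{for }i\in T.\tag{11}$$

Take $j\in A$. By (9), $p_j\ge\theta_j-2\varepsilon$. Every set $T\ni j$ therefore has $u(T)\le\theta_j+u_j-p_j\le u_j+2\varepsilon$. Hence $u_j\ge u^*-2\varepsilon$, and some good set $T$ omits $j$. By submodularity, (10) and (11),
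$$w(B-j)\le u(T)+p(T)+\sum_{i\notin T+j}\big[w(T+i)-w(T)\big]\le u^*+\sum_{i\ne j}(\pi_i+4\varepsilon).$$
Also, $u^*\le u(A)+2\varepsilon\le w(B)-\sum_i\pi_i+2\varepsilon$. Combining the two inequalities yields $\pi_j\le M_j+(4n-2)\varepsilon$. For $j\notin A$, this bound holds because $\pi_j=0$.

Finally, (10) with $T=A$ and submodularity give $w(B)-4n\varepsilon\le w(A)\le w(B)$. Since $b=\tilde w(A,p)-\sum_j\pi_j$, the bounds on the $\pi_j$ imply
$$-(4n^2+2n+1)\varepsilon\le b-w(B)+\sum_jM_j\le(2n+1)\varepsilon.$$
The claim follows because $4n^2+2n+1\le7^n$ for all integers $n\ge0$. □

**Proof of Theorem 2.** Fix a pure-strategy equilibrium. For a history $h$ at which the buyer chooses her action, let $b(h)$ be her continuation payoff. She can secure zero, and fees are nonnegative, so $0\le b(h)\le K$. Call a measurable function $e$ a *bound* if $|b(h)-V_2(S,\omega)|\le e(\omega)$ at every such history with state $(S,\omega)$. The constant $K$ is a bound.

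We claim that if $e$ is a bound, so is
$$e^+(\omega)\equiv\delta\,\mathbb E\big[7^{|B|}e(\omega')\,\big|\,\omega\big].$$
After a search with outcome $(B,\omega')$, the fee stage is a game of the kind in Lemma 3, with $w(A)=V_2(S\cup A,\omega')$ and $\varepsilon=e(\omega')$. By that lemma and (5), the buyer's payoff from searching at $h$ is within $e^+(\omega)$ of $Q_s$, where the $Q$'s are those of Lemma 2 with $P=Y_{(2)}$.

Let $\eta\le K$ be the supremum of $|b-V_2|$ over histories with search state $\omega$. The other actions leave $\omega$ unchanged, so their payoffs are within $\delta\eta$ of the corresponding $Q$'s. Now $b(h)$ is the maximum of the payoffs of the actions, and $V_2$ is the maximum of the $Q$'s. Therefore $\eta\le\max\{\delta\eta,e^+(\omega)\}$. This implies $\eta\le e^+(\omega)$ and proves the claim.

Apply the claim $l$ times, starting from $K$. With $B_1,B_2,\dots$ the successive batches from $\omega$,
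$$|b(h)-V_2(S,\omega)|\le K\delta^l\,\mathbb E\big[7^{|B_1|+\dots+|B_l|}\,\big|\,\omega\big]\le K\delta^l\,\mathbb E\big[7^{N(\omega)}\,\big|\,\omega\big].$$
Letting $l\to\infty$ shows that $b=V_2$ after at least $m_0$ searches. So the function equal to zero at those states and to $K$ elsewhere is a bound. Applying the claim $m_0$ more times gives $b=V_2$ everywhere.

Lemma 3 with $\varepsilon=0$ now gives the firms' payoffs. The payoffs of the buyer's actions equal the $Q$'s, so Lemma 2 gives Part (2). ∎

**Proof of Proposition 1.** *Part (1).* Since $Y_{(2)}\le Y_{(1)}$, Lemma 1 gives $\mathcal I_2^S\le\mathcal I_1^S$ and $\Phi_2\ge\Phi_1$. Fix the realizations. Let $\omega_l$ be the state after $l$ searches, $B_l$ the $l$-th batch, and $B_0$ the initial CS.

While the search index is positive, $\chi_i$ uses only firms whose index exceeds it, and searches as soon as there are none. By induction on $m$, search number $m+1$ takes place if and only if $\mathcal I_i^S(\omega_0),\dots,\mathcal I_i^S(\omega_m)$ are positive and the numbers
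$$\kappa_j\Big(\min_{l\le l'\le m}\mathcal I_i^S(\omega_{l'})\Big),\qquad j\in B_l,\quad0\le l\le m,$$
are finite. In that case these are the numbers of times the firms have been used, and the date of the search is $m$ plus their sum. Each $\kappa_j$ is nonincreasing, so the comparison follows.

*Part (2).* Here $Y_{(2)}=0$, so $R_2(v|\omega)=v$ solves (1) and $\mathcal I_2^S\equiv0$.

*Part (3).* By (3), the marginal contribution of $j$ to $V_i$ is
$$\int_0^\infty\Phi_i(v|\omega')\big(1-\varphi(v|x_j)\big)\prod_{j'\in(S\cup B)-j}\varphi(v|x_{j'})\,dv,$$
and $\Phi_2\ge\Phi_1$. ∎

**Proof of Theorem 3.** Write $I(\omega)=\mathcal I_1^S(\omega)$. Let $\hat\Phi$ be the bounded solution of (2) with thresholds $I$ and prize $Y_{(2)}$. The operator in (2) preserves functions that are $[0,1]$-valued, nondecreasing and right-continuous in $v$, so $\hat\Phi$ has these properties. The comparison in the proof of Lemma 1 gives $\hat\Phi\ge\Phi_1$. Hence
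$$\hat R(v|\omega)\equiv v+\int_v^\infty\big(1-\hat\Phi(y|\omega)\big)dy\le R_1(v|\omega).$$
Define
$$s(\omega)\equiv\frac{\delta}{1-\delta}\,\mathbb E\Big[R_1\big(I(\omega)\vee Y_{(1)}\big|\omega'\big)-\hat R\big(I(\omega)\vee Y_{(2)}\big|\omega'\big)\,\Big|\,\omega\Big].\tag{12}$$
This function is bounded and nonnegative. Let
$$\hat G(v|\omega)\equiv(1-\delta)\big(s(\omega)-k(\omega)\big)+\delta\,\mathbb E\big[\hat R(v\vee Y_{(2)}|\omega')\,\big|\,\omega\big].$$
By (12), $\hat G$ and $G_1$ agree at $v=I(\omega)$. Their common value is $I(\omega)$ if $I(\omega)>0$, and is at most zero otherwise.

The right derivative of $\hat G$ is $\delta\,\mathbb E[\mathbf 1\{Y_{(2)}\le v\}\hat\Phi(v|\omega')|\omega]$. It is at most $\delta$ everywhere, and equals $\hat\Phi(v|\omega)$ for $v<I(\omega)$. Therefore $\hat G=\hat R>v$ below $I(\omega)$, and $\hat G\le v=\hat R$ from $I(\omega)$ on.

Thus $\hat R$ is the solution of (1) with flow $s-k$ and prize $Y_{(2)}$, and its index is $I$. By Theorem 1, the subsidized buyer admits every firm and follows the planner's policy.

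If $I(\omega')\le I(\omega)$, then both $R_1(\cdot|\omega')$ and $\hat R(\cdot|\omega')$ are the identity from $I(\omega)$ on, and (12) reduces to (7). ∎

**Proof of Proposition 2.** If $g(M)=\beta M$, apply Lemma 2 with a prize equal to the entrant's effective value with probability $\beta$, and to zero otherwise.

Conversely, fix $0\le a<b$ and put $v=b-a$. Let the entrant yield the constant surplus $b$, and choose $k$ so that
$$(1-\delta)(k+v)=\delta g(a).\tag{13}$$
Suppose first that the only incumbent yields a constant surplus $z\ge0$. The gain from searching at once, relative to using the incumbent forever, is $\delta g((b-z)^+)-(1-\delta)(k+z)$. This is strictly decreasing in $z$ and vanishes at $z=v$. The search index must therefore be $v$.

Now let the only incumbent yield $v$ on its first use and zero afterwards. Its index is $v$, so using it first and searching first must both be optimal. Using it first and then searching yields
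$$(1-\delta)v+\delta\big[-(1-\delta)k+\delta g(b)\big].$$
If the buyer searches first, the entrant's marginal contribution is $b-(1-\delta)v=(1-\delta)a+\delta b$, and her payoff is
$$-(1-\delta)k+\delta\big[(1-\delta)v+g((1-\delta)a+\delta b)\big].$$
Equating the two and using (13) gives
$$g\big((1-\delta)a+\delta b\big)=(1-\delta)g(a)+\delta g(b)\qquad\text{for all }0\le a<b.$$

On any interval $[0,\bar b]$, subtract from $g$ its chord. The difference is continuous, vanishes at both ends, and satisfies the same equation. If it were not identically zero, it would be nonzero throughout some interval $(a,b)$ and zero at $a$ and $b$, contradicting the equation. So $g$ is affine, and $0\le g(M)\le M$ gives the result. ∎

**Proof of Proposition 3.** Let $a_l=f(l+n)\binom{l+n}{n}$ and $t=(1-\rho)^m$, so that $\Pr(L=l)\propto a_lt^l$. The series $\sum_la_ly^l$ converges for $0\le y<1$, because $a_l$ grows at most polynomially.

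*Part (1).* Choose $m_0$ with $7(1-\rho)^{m_0}<1$. For $m\ge m_0$, the expectation $\mathbb E[7^L|m,n]$ is proportional to $\sum_la_l(7t)^l$, which is finite.

*Part (2).* For $m\ge1$ and $i=1,2$,
$$\Pr(L=i)\ge\frac{a_i}{\sum_la_l(1-\rho)^l}\,t^i,\qquad\Pr(L\ge i)\le\frac{\sum_{l\ge i}a_l(1-\rho)^{l-i}}{a_0}\,t^i.$$
Since $k=0$, we have $G_i(0|\omega)\ge0$, and so $\mathcal I_i^S=G_i(\mathcal I_i^S|\omega)$. Because $R_i(v|\omega')\ge v$,
$$\mathcal I_i^S\ge\delta\,\mathbb E Y_{(i)}\ge\delta\Pr(L=i)\,\rho^i\int_0^\infty\psi(v)^i\,dv.$$
The integral is positive because $\psi(0)>0$.

For the upper bound, all future prizes are zero when $L<i$, and they are at most $K$ otherwise. Hence $G_i(v|\omega)\le\delta\big(v+K\Pr(L\ge i)\big)$, which gives
$$\mathcal I_i^S\le\frac{\delta K}{1-\delta}\Pr(L\ge i).$$
This proves the two-sided bound. It implies $m_i(v)=\log v/\big(i\log(1-\rho)\big)+O(1)$ as $v\downarrow0$, and the limit follows.

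*Part (3).* Under a Poisson prior, successive batches are independent. The number of firms in batch $m+1$ with effective value above $v$ is Poisson with mean $\mu_m(v)$. The three integrands in the statement are therefore $\Pr(Y_{(1)}>v)$, $\Pr(Y_{(2)}>v)$ and $\Pr(Y_{(2)}\le v<Y_{(1)})$.

Let $J_i(m)$ be the unique root of $(1-\delta)J=\delta\,\mathbb E(Y_{(i)}-J)^+$ for batch $m+1$. It is nonincreasing in $m$. Iterating (1) from $R=v$ then shows that, after $m$ searches, $R_i(v|\omega)=v$ for all $v\ge J_i(m)$. It follows that $G_i(J_i(m)|\omega)=J_i(m)$, so $\mathcal I_i^S=J_i(m)$. This gives the first two equations. Since $\mathcal I_1^S$ is nonincreasing in $m$, (7) applies and gives the third. ∎
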